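# LOWER BOUNDS FOR A CLASS OF AET FUNCTIONS AND THE EFFECT OF ONE INFLECTION POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Illés, Rigó and Török introduced a class of functions for the algebraic equivalent transformation (AET) technique. It yields interior-point algorithms (IPAs) that solve $P_*(\kappa)$-linear complementarity problems (LCPs) in $\mathcal O((1+\kappa)\sqrt n\,\ell)$ iterations, where $\ell$ is of order $\log(n/\epsilon)$. We ask how many iterations remain necessary if the function (with fixed class constants), a nearly central starting point, barrier parameters not above the initial level, and step lengths at most one may all be tailored to the problem. For fixed $\kappa$, the worst-case answer is $\min\{\sqrt n\,\ell,\,n\}$, up to factors of $\log n$.

The saturation at $n$ comes from explicit functions with one inflection point. With prescribed parameters and a suitable starting point, they reach any accuracy in $\mathcal O((1+\kappa)K\log K)$ iterations, where $K=(1+4\kappa)n$. The starting point depends on a solution, so this is an existence result. Conversely, for $\ell$ up to a small multiple of $n/\log K$, a single LCP forces $\Omega(\min\{\sqrt K\,\ell,\,K/\log K\})$ iterations on the whole class, without any neighbourhood condition. On this LCP, full steps and the classical AET functions need $\Omega(\sqrt K\,\ell)$ iterations, and the bound of Illés, Rigó and Török is sharp for full steps in their neighbourhood.

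**JEL code:** C61

**Keywords.** Interior-point algorithm; $P_*(\kappa)$-linear complementarity problem; algebraic equivalent transformation; inflection point; iteration lower bound

## 1. Introduction

LCPs contain linear and convex quadratic programming as special cases. Kojima et al. [8] showed that IPAs solve $P_*(\kappa)$-LCPs in a number of iterations that is polynomial in the input size and linear in $\kappa$. Recently, Ma, Végh and Vladu [10] proved that $\mathcal O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ Newton steps reduce the duality gap by a constant factor. E.-Nagy and Végh [5] obtained bounds in terms of the best $\kappa$ attainable by rescaling.

The AET technique of Darvay [3] produces search directions by applying an increasing function $\varphi$ to the centering equation before linearizing it. Illés, Rigó and Török [6] gave one analysis for a class of such functions, defined by three differential inequalities. They emphasized that the class contains functions with an inflection point, and they proposed a further study of the inequalities. Lee and Yun [9] used the same class for infeasible IPAs. In each of these papers, the order of the iteration bound is the same for all functions covered. This leaves open whether some members of the class can do more than others.

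The closest lower bounds concern linear programming. Todd and Ye [13] proved an $\Omega(n^{1/3})$ bound for long-step primal-dual algorithms. Deza, Nematollahi and Terlaky [4] and Mut and Terlaky [12] came close to $\sqrt n$ for path-following methods by using redundant Klee–Minty cubes. Allamigeon et al. [1] showed that methods confined to a wide neighbourhood are not strongly polynomial. These results do not address the dependence on $\kappa$ or a free choice of $\varphi$.

We give an example and a nearly matching lower bound. The example is the square root joined to a parabola. Beyond its inflection point, damped steps push the iterates away from the central path. We show that this repulsion carries a suitable nearly central point to a point whose search direction aims exactly at a solution. The number of steps depends only on $n$ and $\kappa$. The lower bound shows that such a departure is expensive. On one LCP, every run either follows about $\sqrt K\,\ell$ turns or spends about $K/\log K$ steps making the complementarity products unequal. To our knowledge, both results are new.

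Section 2 introduces the class, the runs that we consider, and the new function. Section 3 proves the upper bound. Section 4 proves the lower bounds and combines them with it. Section 5 lists the remaining gaps.

## 2. AET functions and interior-point algorithms for $P_*(\kappa)$-LCPs

Operations on vectors are componentwise, and $\mathbf e$ is the all-one vector. Throughout, $n\ge2$ and
$$\bar\kappa=1+4\kappa,\qquad K=\bar\kappa n .$$

**2.1. Linear complementarity problems.** Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $z=(x,s)\ge0$ with $s=Mx+q$ and $xs=0$. Put $\mathcal F^+=\{(x,s)>0: s=Mx+q\}$. The matrix $M$ is a $P_*(\kappa)$-matrix if
$$\sum_l x_l(Mx)_l+4\kappa\sum_l\max\{x_l(Mx)_l,0\}\ge0\qquad\text{for all }x\in\mathbb R^n. \tag{2.1}$$
By a $P_*(\kappa)$-LCP we mean an LCP with such a matrix and with $\mathcal F^+\neq\emptyset$.

**Proposition 2.1.** (Kojima et al. [8, Chapter 4]) *Every $P_*(\kappa)$-LCP has a solution. The map $z\mapsto xs$ is a homeomorphism from $\mathcal F^+$ onto the positive orthant. For $z\in\mathcal F^+$, the system $\Delta s=M\Delta x$, $s\Delta x+x\Delta s=a$ has a unique solution for every $a\in\mathbb R^n$.*

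We write $z(w)$ for the point of $\mathcal F^+$ with $xs=w$.

**2.2. The class of AET functions.** Let $0\le\xi<1$, and let $\varphi$ be continuously differentiable on $(\xi^2,\infty)$ with $\varphi'>0$. Put
$$f(t)=\frac{\varphi(1)-\varphi(t^2)}{t\varphi'(t^2)},\qquad t>\xi .$$
For $z\in\mathcal F^+$ and $\mu>0$ with $v=\sqrt{xs/\mu}>\xi\mathbf e$, the search direction $\Delta z$ is defined by
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\mu vf(v). \tag{2.2}$$
The proximity measure is $\delta(z,\mu)=\|f(v)\|/2$.

**Definition 2.1.** ([6, Definition 2.4 and Proposition 2.1]) The function $\varphi$ belongs to $\Phi(c_1,c_2,c_3)$ if, for all $t>\xi$,

- AET1. $|f(t)|\le2c_1|1-t^2|$;
- AET2. $|1-t^2-tf(t)|\le c_2f(t)^2/4$;
- AET3. $-c_3f(t)^2/4\le1-t^2-tf(t)\le f(t)^2/4$.

In terms of $a(t)=-f(t)/(2t)$, condition AET3 reads
$$1-2a-c_3a^2\le t^{-2}\le(1-a)^2. \tag{2.3}$$

All examples in Table 2 of [6] lie in $\Phi(2,8,8)$. For these constants, the algorithm of [6] takes full steps and maintains $\delta\le1/(32+16\kappa)$. Started with $\mu=1$, it reaches $x^Ts\le\epsilon$ in $\mathcal O((1+\kappa)\sqrt n\log((n+1)/\epsilon))$ iterations [6, Theorem 3.1]. We use this result only for $\varphi(t)=\sqrt t$.

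The lower bounds rest on the following consequence of Definition 2.1.

**Lemma 2.1.** *Let $\varphi\in\Phi(c_1,c_2,c_3)$ and $\Lambda=\max\{2c_1,2+c_3\}$. Then $f(t)=2\lambda(t)(1-t)$, where $1\le\lambda(t)\le\Lambda$ for $t\le1$ and $1/\Lambda\le\lambda(t)\le1$ for $t\ge1$.*

*Proof.* Set $\lambda(1)=1$. By AET3, $(t+f/2)^2\ge1$. The function $t+f/2$ is continuous and equals $1$ at $t=1$, so it is at least $1$ everywhere. Hence $\lambda\ge1$ for $t<1$ and $\lambda\le1$ for $t>1$. For $t<1$, AET1 gives $\lambda\le2c_1$. For $t>1$ we have $a=\lambda(1-1/t)\in(0,1)$, and (2.3) gives $(2+c_3)a\ge1-1/t$. □

**Definition 2.2.** We call $\varphi$ *tame* if $f(t)/t$ is nonincreasing on $[1,\infty)$.

For the kernel function with $\psi'=-f$, this is a weak form of the condition $t\psi''-\psi'>0$ of Bai et al. [2].

**Example 2.1.** The functions $t$, $\sqrt t$ and $t-\sqrt t$ are tame, since $f(t)/t$ equals $t^{-2}-1$, $2/t-2$ and $2(1-t)/(2t-1)$, respectively. So is the main example $t^2-t+\sqrt t$ of [6]. There the derivative of $-f(t)/t$ has the sign of $t^3(4t^2-9t+16)+t^2-4t+1$, which is positive for $t\ge1$.

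**2.3. Runs.** By scaling $q$ and $z$, we normalize the initial level of the products to $1$.

**Definition 2.3.** A *run* of length $N$ with the function $\varphi$ is a sequence $z^0,\dots,z^N\in\mathcal F^+$ such that
$$\tfrac14\mathbf e\le x^0s^0\le4\mathbf e,\qquad z^{k+1}=z^k+\alpha_k\Delta z^k .$$
Here $0<\alpha_k\le1$, and $\Delta z^k$ solves (2.2) at $z^k$ for some $0<\mu_k\le1$.

The parameters may be chosen with full knowledge of the problem. The $\mu_k$ need not decrease, and no proximity condition is imposed after the start.

**2.4. A function with one inflection point.** For $T\ge4$ let
$$\varphi_T(t)=\begin{cases}\sqrt t,&0<t\le T^2,\\[1mm] \dfrac{3T}4+\dfrac{t^2}{4T^3},&t\ge T^2.\end{cases}$$
This function is continuously differentiable, concave up to $T^2$, and convex afterwards. Put
$$B=\frac34-\frac1T\in\Big[\frac12,\frac34\Big),\qquad\rho=\frac1{2\sqrt B}\in\Big(\frac1{\sqrt3},\frac1{\sqrt2}\Big].$$

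**Lemma 2.2.** *For every $T\ge4$ we have $\varphi_T\in\Phi(2,8,8)$ with $\xi=0$.*

*Proof.* For $t\le T$ we have $f=2(1-t)$ and $1-t^2-tf=f^2/4$, so AET1–3 hold. For $t\ge T$,
$$a(t)=\tfrac14+B(T/t)^4. \tag{2.4}$$
Thus $1/4\le a\le1-1/T\le1-1/t$. This gives (2.3) with $c_3=8$, hence AET3 and AET2. It also gives $|f|\le2(t-1)$, hence AET1. □

> **Algorithm 2.1: damped IPA based on $\varphi_T$**
>
> Let $z^0\in\mathcal F^+$ be given. Put
> $$\theta=\frac1{1000\bar\kappa K},\quad N_0=\Big\lceil\frac3\theta\log(600\bar\kappa K)\Big\rceil,\quad\sigma_k=(1-\theta)^k,\quad\mu_k=\frac{\rho\sigma_k}{T^2}.$$
> **for** $k=0,\dots,N_0$ **do**
>
> - compute $\Delta z^k$ from (2.2) with $\varphi_T$ and $\mu_k$;
> - let $z^{k+1}=z^k+\theta\Delta z^k$ if $k<N_0$, and $z^{k+1}=z^k+\Delta z^k$ if $k=N_0$.

In iteration $k$ we use the scaled products $p=xs/\sigma_k$. If $p\ge\rho\mathbf e$, then $v\ge T\mathbf e$, and by (2.4) the second equation of (2.2) becomes
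$$\frac{\Delta x}x+\frac{\Delta s}s=-\frac12(\mathbf e+p^{-2}). \tag{2.5}$$

## 3. Complexity analysis

Fix a $P_*(\kappa)$-LCP, a solution $z^*$, and $T\ge4$. We construct the iterates backwards. As in target-following methods [7], points are specified through their products. The first lemma provides the point from which the last step is taken.

**Lemma 3.1.** *There is $z\in\mathcal F^+$ such that $p=xs/\sigma_{N_0}$ satisfies $p\ge\rho\mathbf e$ and $\|p\|_1<3K$, and such that the direction with parameter $\mu_{N_0}$ satisfies*
$$z+\frac T{T-1}\Delta z=z^*.$$
*Moreover, $x^*/x+s^*/s\le\frac32\mathbf e$.*

*Proof.* Let $\omega=2B/(B+\frac14)\in[\frac43,\frac32)$. For $p\in[\rho,4K]^n$ put $z=z(\sigma_{N_0}p)$ and
$$F(p)=\omega(\mathbf e-\rho^2p^{-2})-\frac{x^*}x-\frac{s^*}s .$$
By Brouwer's theorem, some $p$ equals the projection of $p-F(p)$ onto this box. Then $F_l=0$ if $\rho<p_l<4K$, and $F_l\le0$ if $p_l=4K$. If $p_l=\rho$, the fixed point property gives $F_l\ge0$, while the definition gives $F_l\le0$. So $F\le0$, with equality wherever $p_l<4K$.

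Since $x^*s^*=0$, it follows that
$$\frac{(x_l-x_l^*)(s_l-s_l^*)}{\sigma_{N_0}}=p_l\Big(1-\frac{x_l^*}{x_l}-\frac{s_l^*}{s_l}\Big)\le\frac{\omega\rho^2}{p_l}-(\omega-1)p_l\le\rho .$$
Applying (2.1) to $x-x^*$ yields $\omega\rho n-(\omega-1)\|p\|_1+4\kappa\rho n\ge0$. Hence $\|p\|_1\le\rho n(4+12\kappa)<3K$, and so $F=0$.

This proves the last assertion. Since $B+\frac14=1-\frac1T$, the equation $F=0$ can also be written as
$$\frac{x^*-x}x+\frac{s^*-s}s=-\frac T{T-1}\cdot\frac12(\mathbf e+p^{-2}).$$
The lemma follows from (2.5) and the uniqueness of the direction. □

The next lemma shows that a damped step can be reversed, and that the reversed steps approach the central path.

**Lemma 3.2.** *Let $z^+\in\mathcal F^+$ and $p^+=x^+s^+/\sigma_{k+1}$. Suppose that $p^+\ge\rho\mathbf e$ and $D^+:=\|p^+-\mathbf e\|_1\le4K$. Then there is $z\in\mathcal F^+$ whose step of length $\theta$ with parameter $\mu_k$ ends at $z^+$. For this point, $p=xs/\sigma_k\ge\rho\mathbf e$ and*
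$$\|p-\mathbf e\|_1\le\Big(1-\frac\theta3\Big)D^++\frac\theta{125\bar\kappa}\le4K. \tag{3.1}$$

*Proof.* Let $w^+=x^+s^+$. For $w$ in the box $w^+\le w\le w^+/(1-3\theta)$, put $z=z(w)$, $p=w/\sigma_k$ and $E=(x^+-x)(s^+-s)$. The arithmetic-geometric mean inequality gives
$$E=w+w^+-xs^+-x^+s\le(\sqrt w-\sqrt{w^+})^2\le4\theta^2w^+ .$$
By (2.1), $\|E\|_1\le(2+4\kappa)\,4\theta^2\|w^+\|_1$. Therefore
$$\frac{\|E\|_1}{\sigma_{k+1}}\le8\bar\kappa\theta^2(n+D^+)=\frac\theta{125}\Big(\frac1{\bar\kappa}+\frac{D^+}K\Big)\le\frac\theta{25}. \tag{3.2}$$

Consider the continuous map
$$G(w)=w-w^++E-\frac\theta2\,w(\mathbf e+p^{-2}).$$
If $w_l=w_l^+$, then $E_l\le0$, so $G_l<0$. If $w_l=w_l^+/(1-3\theta)$, then $p_l\ge\rho$ and $1+p_l^{-2}\le4$, so $G_l\ge\theta w_l-\theta\sigma_{k+1}/25>0$. By the Poincaré–Miranda theorem, $G$ has a zero in the box. Dividing $G=0$ by $\sigma_{k+1}$ gives
$$p^+=p+\frac\theta{2(1-\theta)}(p-p^{-1})+\frac E{\sigma_{k+1}}. \tag{3.3}$$

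If $p_l<\rho$, then $p_l-p_l^{-1}<-1/\sqrt2$. Equation (3.3) would give $p_l^+<\rho-\theta/3+\theta/25$, a contradiction. Hence $p\ge\rho\mathbf e$. Since $s(x^+-x)+x(s^+-s)=w^+-w-E$, the equations $G=0$ and (2.5) show that $z^+=z+\theta\Delta z$.

Finally, $p-p^{-1}=(p-\mathbf e)(\mathbf e+p^{-1})$. So (3.2) and (3.3) imply
$$\Big(1+\frac\theta2\Big)\|p-\mathbf e\|_1\le\Big(1+\frac\theta{125}\Big)D^++\frac\theta{125\bar\kappa},$$
which yields (3.1). □

**Theorem 3.1.** *For every $P_*(\kappa)$-LCP, every solution $z^*$ and every $T\ge4$, there is $z^0\in\mathcal F^+$ with $\delta(z^0,1)\le1/(32+16\kappa)$ from which Algorithm 2.1 produces a run of length*
$$N_0+1=\mathcal O\big((1+\kappa)K\log K\big)$$
*that ends with $x^Ts\le1/T$. The implied constant is absolute. If the last step is given length $T/(T-1)$ instead of $1$, it ends exactly at $z^*$.*

*Proof.* Take $z^{N_0}$ from Lemma 3.1. Its scaled products satisfy $\|p-\mathbf e\|_1\le4K$, so Lemma 3.2 yields $z^{N_0-1},\dots,z^0$. By (3.1),
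$$\|x^0s^0-\mathbf e\|_1\le4K\exp(-\theta N_0/3)+\frac3{125\bar\kappa}\le\Big(\frac1{150}+\frac3{125}\Big)\frac1{\bar\kappa}<\frac1{32\bar\kappa}.$$
Thus $z^0$ is admissible in Definition 2.3, and $\delta(z^0,1)=\|\mathbf e-\sqrt{x^0s^0}\|\le1/(32+16\kappa)$.

The last step ends at $(1-1/T)z^*+z^{N_0}/T\in\mathcal F^+$. By Lemma 3.1, the products of this point are at most $3x^{N_0}s^{N_0}/(2T)$. Their sum is at most $9K\sigma_{N_0}/(2T)\le1/T$. The final assertion is part of Lemma 3.1. □

**Remark 3.1.** The point $z^0$ is constructed from $z^*$, and we give no efficient way of finding it. Theorem 3.1 is therefore not a strongly polynomial algorithm. It limits the lower bounds that can hold for all functions of the class and all starting points allowed in [6].

## 4. Lower bounds

Fix $c_1,c_2,c_3$, take $\Lambda\ge2$ from Lemma 2.1, and put $R_0=2\Lambda^2$ and $\Gamma=24R_0$. The letter $C$ denotes positive constants that depend only on $\Lambda$. We assume that $\ell$ is an integer with
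$$1\le\ell\le\gamma n/\log K, \tag{4.1}$$
where $\gamma>0$ is sufficiently small in terms of $\Lambda$. In particular, $K$ is as large as we need.

**4.1. The problem.** Let $m=\lceil2\log_2K\rceil$ and $i_0=\lceil\log_2\Lambda\rceil+1$. The first $m(\ell+i_0+4)$ indices form the *chain*. It is divided into consecutive blocks of size $m$, numbered $i=-i_0,\dots,\ell+3$. The remaining indices form the *clock* $\mathcal C$. By (4.1), $|\mathcal C|\ge n/2$.

Put $\beta_i=2^{-i}\sqrt K$. In block $i$, let the numbers $d_j$ form the geometric progression with ratio $1/\sqrt2$ and sum $\beta_i$. Its last term is at most $\sqrt2\beta_i/K$. Set $b_0=2\beta_{-i_0}$ and $b_j=b_{j-1}-d_j$. Then $\beta_i\le b_j<2\beta_i$ in block $i$, and $b_j=\beta_i$ at its last index.

Define the linear forms
$$\chi=\frac1{|\mathcal C|}\sum_{l\in\mathcal C}x_l,\qquad y_0=\sqrt K\,\chi,\qquad y_j=y_{j-1}-2x_j .$$
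Our LCP is given by
$$s_l=x_l\quad(l\in\mathcal C),\qquad s_j=x_j+b_j-y_{j-1}\quad(j\text{ in the chain}). \tag{4.2}$$
The chain part of the matrix is Murty's triangular matrix [11]. The many identical clock variables play a role similar to the redundant constraints in [4].

With $u_j=b_j-y_j$, we have on the chain
$$x_j+s_j=u_j,\qquad x_j-s_j=y_{j-1}-b_j=d_j-u_{j-1}. \tag{4.3}$$
A *displacement* is a vector $\dot z=(\dot x,\dot s)$ with $\dot s=M\dot x$. Dots also denote the values of the linear forms at $\dot z$. Then
$$\dot x_j-\dot s_j=\dot y_{j-1},\qquad\dot x_j+\dot s_j=-\dot y_j,\qquad4\dot x_j\dot s_j=\dot y_j^2-\dot y_{j-1}^2. \tag{4.4}$$

**Lemma 4.1.** *Problem (4.2) is a $P_*(\kappa)$-LCP.*

*Proof.* Choosing positive clock variables and then successively large $x_j$ gives a point of $\mathcal F^+$. By (4.4) and the Cauchy–Schwarz inequality, the sum of $\dot x_j\dot s_j$ over the chain is at least
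$$-\frac K4\dot\chi^2\ge-\frac{\bar\kappa}2\sum_{l\in\mathcal C}\dot x_l^2 .$$
The clock contributes $\bar\kappa\sum_{l\in\mathcal C}\dot x_l^2$ to (2.1), so (2.1) holds. □

**4.2. Geometry of the feasible region.** For $z\in\mathcal F^+$ put
$$\eta=\sqrt{xs},\qquad H=\max_l\eta_l,\qquad h=\min_{l\in\mathcal C}\eta_l,\qquad R=H/h .$$
Note that $h\le\chi\le H$. If $b_j\ge\frac43y_0$, then $s_j-x_j\ge b_j/4$, and so $x_j\le4H^2/b_j$. Summing over blocks gives
$$\beta_i\ge\tfrac43y_0\quad\Longrightarrow\quad x_j<s_j\text{ in all blocks up to }i,\quad\sum_{j\text{ in these blocks}}x_j\le\frac{8mH^2}{\beta_i}. \tag{4.5}$$

The next lemma shows that the clock moves slowly as long as no product is much larger than $\chi^2$. Small products are allowed.

**Lemma 4.2.** *Let $2\le i\le\ell+1$ and $\hat H=2^{-i}\Gamma$. Suppose that $z\in\mathcal F^+$ satisfies $\chi\in I_i:=[2^{-i},\frac32 2^{-i}]$ and $H\le\hat H$. Then every displacement with $|\dot z|\le\zeta z$ satisfies $|\dot\chi|\le257\zeta\hat H/\sqrt K$.*

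*Proof.* Put $W_j=2\sum_{l\le j}\min\{x_l,s_l\}$. By (4.3),
$$u_j=|d_j-u_{j-1}|+W_j-W_{j-1}. \tag{4.6}$$
Let $j'$ be the last index of block $i-1$. By (4.5), $W_{j'}\le8m\Gamma\hat H/\sqrt K\le\hat H/2$ and
$$u_{j'}=2\beta_i-y_0+W_{j'}\le\beta_i+W_{j'}.$$

We need two estimates inside block $i$. First, $d_{j-1}-d_j\le d_j$ for consecutive indices of the block, so induction in (4.6) gives
$$u_j\le\max\{d_j,\,b_j-\beta_i\}+W_j\le\tfrac52d_j+W_j. \tag{4.7}$$
Second, for $l<j$ in the block,
$$u_l+u_j\ge(\sqrt2-1)d_j-W_j. \tag{4.8}$$
To see this, put $\tilde u_l=0$ and $\tilde u_j=|d_j-\tilde u_{j-1}|$. Then $\tilde u_{l+1}=d_{l+1}$, and $\tilde u_j=(\sqrt2-1)d_j$ for $j\ge l+2$. (This is the classical critical orbit of the tent map with slope $\sqrt2$.) By (4.6), $|u_j-\tilde u_j|\le u_l+W_j$, which gives (4.8).

*Claim.* Let $j$ be in block $i$, and suppose that $u_l>256\hat H$ for all $j'<l\le j$. Then $W_j\le\hat H$ and $d_j>100\hat H$.

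By induction, $W_{j-1}\le\hat H$. Since $2\min\{x_l,s_l\}\le4\hat H^2/u_l$, we have $W_j\le2\hat H$. So (4.7) gives $d_l>100\hat H$ for $j'<l\le j$.

For $k\ge1$, consider those $l$ in this range with $u_l\le2^{k+8}\hat H$. By (4.8), all but the first of them satisfy $d_l\le2^{k+4}\cdot100\hat H$. Hence there are at most $2k+9$ of them. Consequently
$$W_j\le\frac{\hat H}2+4\hat H^2\sum_{k\ge1}\frac{2k+9}{2^{k+7}\hat H}=\frac{\hat H}2+\frac{13}{32}\hat H<\hat H ,$$
which proves the claim.

The last $d_j$ of the block is smaller than $\hat H$. So the block has a first index $j^*$ with $u_{j^*}\le256\hat H$, and $W_{j^*-1}\le\hat H$. By (4.4),
$$|\dot y_{j-1}|\le|\dot y_j|+2\min\{|\dot x_j|,|\dot s_j|\},\qquad|\dot y_{j^*-1}|\le\zeta u_{j^*}.$$
Thus $|\dot y_0|\le\zeta(u_{j^*}+W_{j^*-1})\le257\zeta\hat H$. □

We also need a pair $(x_j,s_j)$ at the current scale that is either balanced or very small.

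**Lemma 4.3.** *Let $z\in\mathcal F^+$ satisfy $2^{-\ell-2}\le\chi\le\Lambda$ and $H\le\Gamma\chi$. Choose $i$ with $\frac54\beta_i\le y_0\le\frac52\beta_i$, and let $j'\ge0$ be the index preceding block $i-1$. Then $\sum_{l\le j'}x_l\le Cm\chi/\sqrt K$. Moreover, some $j$ in block $i-1$ or $i$ satisfies*
$$u_j\le2\sqrt2\,\eta_j\qquad\text{or}\qquad u_j\le4\chi/\sqrt K .$$

*Proof.* Both blocks exist by the bounds on $\chi$. The first assertion follows from (4.5) with $i-2$ in place of $i$.

Suppose that $x_j<s_j$ throughout both blocks. Then $x_j\le H$ there. At their last index, $y_{j-1}\ge y_0-Cm\chi>\beta_i=b_j$, which contradicts (4.3). So some index has $x_j\ge s_j$. Since $u_{j-1}>0$ (also for $j=1$, as $b_0\ge4\beta_i$), this index satisfies $|x_j-s_j|\le d_j$.

Starting from it, we move along its block. Suppose that $|x_j-s_j|\le d_j$.

- If $u_j\ge\sqrt2d_j$, then $4\eta_j^2=u_j^2-(x_j-s_j)^2\ge u_j^2/2$, and we stop.
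- If $u_j<\sqrt2d_j$ and $j$ ends the block, then $u_j\le2\beta_{i-1}/K\le4\chi/\sqrt K$, and we stop.
- Otherwise $u_j<2d_{j+1}$, so $|x_{j+1}-s_{j+1}|\le d_{j+1}$ by (4.3), and we continue. □

**4.3. Analysis of one step.** Consider a step from $z$ to $z^+=z+\dot z$ with parameters $\mu$ and $\alpha$. Put $\nu=\sqrt\mu$ and $g=\alpha\lambda(v)(\nu\mathbf e-\eta)$. Then (2.2) reads $s\dot x+x\dot s=2\eta g$. Hence
$$(\eta^+)^2=(\eta+g)^2-\pi,\qquad\pi:=g^2-\dot x\dot s=\frac{(s\dot x-x\dot s)^2}{4\eta^2}\ge0, \tag{4.9}$$
and $\pi_l=0$ on the clock. Lemma 2.1 gives
$$(1-\alpha)\eta_l+\alpha\nu\le\eta_l+g_l\le\min\Big\{\max\{\eta_l,\Lambda\nu\},\ \Big(1-\frac\alpha\Lambda\Big)\eta_l+\alpha\Lambda\nu\Big\}. \tag{4.10}$$
In particular, $H\le\Lambda$ along every run.

Let $r=\nu/h$. We call the step *centering* if $r\ge1-\frac1{2\Lambda}$, and *reducing* otherwise.

**Lemma 4.4.** *A centering step satisfies*
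$$R^+-R_0\le\frac{\max\{R-R_0,0\}}{1+\alpha r/(2\Lambda)} .$$
*A reducing step with $\alpha\le\frac12$ satisfies $R^+\le\max\{R,\Lambda\}/(1-\alpha)$. If $\varphi$ is tame, it also satisfies $R^+\le\max\{R,R_0\}$.*

*Proof.* For a centering step put $\vartheta=\alpha r/(2\Lambda)$. From $r(1-\frac1{2\Lambda})\ge1-\frac1\Lambda$ we get $1-\alpha+\alpha r\ge1-\alpha/\Lambda+\vartheta$. So (4.10) gives
$$R^+\le\frac{(1-\alpha/\Lambda)R+\vartheta R_0}{(1-\alpha/\Lambda)+\vartheta},$$
which implies the first bound. The second follows directly from (4.10).

For the third, take any index $j$ and any $l\in\mathcal C$, and note that $v_l>1$. If $\eta_j\ge\eta_l$, tameness gives $g_j/\eta_j\le g_l/\eta_l$, because $g/\eta=\alpha f(v)/(2v)$. Hence $\eta_j^+/\eta_l^+\le\eta_j/\eta_l\le R$. If $\eta_j<\eta_l$, then (4.10) gives $\eta_j^+/\eta_l^+\le2\Lambda\le R_0$. □

Thus only reducing steps can make $R$ large. The next lemma shows that each of them causes a loss $\pi$ in the products of the chain.

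**Lemma 4.5.** *Suppose that a reducing step of a run starts at a point with $R\le8R_0$ and $\chi\ge2^{-\ell-1}$. Let $J(z)$ be the set of chain indices with $y_0/4\le b_j\le4y_0$. Then $\alpha<\frac12$ and*
$$K\alpha^2\le C\Big(\frac1{\chi^2}\sum_{j\in J(z)}\pi_j+\frac{m^2}K\Big). \tag{4.11}$$

*Proof.* Assume first that $\alpha\le\frac12$. By Lemma 2.1,
$$\frac{\alpha\chi}{2\Lambda^2}\le-\dot\chi\le\frac\chi2,\qquad\|g\|_\infty\le C\alpha\chi .$$
Bars refer to the midpoint $\bar z$ of the step, which satisfies $|\dot z|\le2\bar z$. We have $\frac34\chi\le\bar\chi\le\chi$. Applying (4.10) with length $\alpha/2$ gives $\bar H\le\Gamma\bar\chi$.

Take $j'$ and $j$ from Lemma 4.3 at $\bar z$. The two blocks concerned lie in $J(z)$. That lemma and (4.4) give
$$|\dot y_0|\le|\dot y_{j'}|+\frac{Cm\chi}{\sqrt K},\qquad\dot y_{j'}^2\le\dot y_{j-1}^2+4\sum_{j'<l<j}\pi_l .$$

If $\bar u_j\le4\bar\chi/\sqrt K$, then $|\dot y_{j-1}|\le8\chi/\sqrt K$. Otherwise $\bar u_j\le2\sqrt2\,\bar\eta_j$. In that case put $U=\dot x_j/\bar x_j$ and $V=\dot s_j/\bar s_j$. Then
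$$|U|,|V|\le2,\qquad\eta_j\le2\bar\eta_j,\qquad U+V=2\eta_jg_j/\bar\eta_j^2+UV .$$
Therefore
$$|U|+|V|\le|U+V|+2\sqrt{|UV|}\le\frac{4|g_j|+4\sqrt{|\dot x_j\dot s_j|}}{\bar\eta_j}.$$
Since $|\dot y_{j-1}|\le\bar u_j(|U|+|V|)$ and $|\dot x_j\dot s_j|\le g_j^2+\pi_j$, we obtain $\dot y_{j-1}^2\le C(g_j^2+\pi_j)$.

In both cases,
$$K\alpha^2\chi^2\le C\dot y_0^2\le C\Big(\sum_{l\in J(z)}\pi_l+\alpha^2\chi^2+\frac{m^2\chi^2}K\Big).$$
As $K$ is large, this implies (4.11). Moreover, $\pi_l\le(\eta_l+g_l)^2\le C\chi^2$ and $|J(z)|\le Cm$. Hence $\alpha^2\le Cm/K<1/4$.

If $\alpha>\frac12$, the step of length $\frac12$ in the same direction also ends in $\mathcal F^+$. This contradicts what we have just proved. □

**4.4. The number of iterations.** We first bound the cost of making $R$ large.

**Lemma 4.6.** *Suppose that a run of length $N$ has $\chi(z^k)\ge2^{-\ell-1}$ for all $k<N$, and that $R(z^k)>8R_0$ for some $k\le N$. Then $N\ge K/(Cm)$.*

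*Proof.* Initially $R\le4$. Let $k_2$ be the first index with $R>8R_0$, and let $k_1-1$ be the last earlier index with $R\le2R_0$. Lemmas 4.4 and 4.5 give $R(z^{k_1})\le4R_0$.

The quantity $Q=R-R_0$ exceeds $R_0$ from $k_1$ to $k_2$, and it rises from at most $3R_0$ to more than $7R_0$. In this range, a reducing step multiplies $Q$ by at most $1+4\alpha$. A centering step divides it by at least $1+\alpha r/(2\Lambda)$. So the lengths of the reducing steps add up to more than $\frac14\log\frac73>\frac15$.

Let $\mathcal S$ be the shortest sequence of consecutive steps from $z^{k_1}$ in which this sum reaches $\frac15$. The sum is then less than $1$. Since $Q>R_0$ at the end of $\mathcal S$, the product of $1+\alpha r/(2\Lambda)$ over its centering steps is at most $3\exp(4)$. Centering steps have $r\ge\frac34$ and reducing steps have $r<1$. Thus
$$\sum_{\mathcal S}\alpha(1+r)\le C .$$

By (4.10), each step of $\mathcal S$ satisfies $h^+\ge\exp(-2\alpha)h$ and $H^+\le(1+\alpha\Lambda r)H$. With $\chi_*=\chi(z^{k_1})$, it follows that $\chi_*/C\le h\le H\le C\chi_*$ throughout $\mathcal S$. Hence the sets $J(z)$ that occur have at most $Cm$ elements in their union. Also,
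$$\sum_{\mathcal S}\|g\|_\infty\le\sum_{\mathcal S}\alpha\Lambda(H+\nu)\le C\chi_* .$$
Summing (4.9), we obtain for every $j$
$$\sum_{\mathcal S}\pi_j\le\eta_j(z^{k_1})^2+\sum_{\mathcal S}\big(2\eta_j|g_j|+g_j^2\big)\le C\chi_*^2 .$$

Let $N'$ be the number of reducing steps in $\mathcal S$. Summing (4.11) over them and using the Cauchy–Schwarz inequality gives
$$\frac K{25N'}\le C\Big(m+\frac{N'm^2}K\Big).$$
Either $N'\ge K/m$, or the right-hand side is at most $2Cm$. The lemma follows in both cases. □

**Theorem 4.1.** *For all $c_1,c_2,c_3$ there is $\gamma>0$ with the following property. Let $n,\kappa,\ell$ satisfy (4.1). Consider any run on the $P_*(\kappa)$-LCP (4.2), with any $\varphi\in\Phi(c_1,c_2,c_3)$, that ends with $x^Ts\le4^{-\ell-2}n$. Its length $N$ satisfies:*

*(a) $N\ge\gamma\min\{\sqrt K\,\ell,\ K/\log K\}$;*

*(b) $N\ge\gamma\sqrt K\,\ell$, if $\varphi$ is tame or all steps are full;*

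*(c) $N\ge\gamma\sqrt{K/\tau}\,\ell$, if all steps are full and $\delta(z^k,\mu_k)\le\tau$ for $0\le k\le N$, with some $\mu_N>0$.*

*Proof.* Initially $\chi\ge\frac12$. Since $x^Ts\ge n\chi^2/2$, at the end $\chi\le2^{-\ell-1}$. We cut the run at the first iterate with $\chi\le2^{-\ell-1}$.

If $R$ ever exceeds $8R_0$, then (a) follows from Lemma 4.6. Under the assumptions of (b) or (c) this cannot happen. Indeed, Lemmas 4.4 and 4.5 give $R\le R_0$ by induction; with full steps, Lemma 4.5 excludes reducing steps altogether.

So assume that $R\le8R_0$ at all iterates. Lemma 4.4, applied to shortened steps, gives $R\le16R_0$ on the segments between them. The images of these segments under $\chi$ cover the $\ell$ disjoint intervals $I_2,\dots,I_{\ell+1}$.

The part of a segment that is mapped into $I_i$ is again a segment. Lemma 4.2 applies at its midpoint with $\zeta=2$. Its image therefore has length at most $C2^{-i}/\sqrt K$. Hence at least $\sqrt K/C$ images meet each $I_i$. No image contains a whole $I_i$, so each meets at most two of them. Thus $N\ge\sqrt K\,\ell/C$, which proves (a) and (b).

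For (c) we may assume that $\tau$ is small in terms of $\Lambda$, since otherwise (b) applies. By Lemma 2.1, $|\eta_l/\nu-1|\le\Lambda\tau$ and $|g_l|\le\tau\nu$ for all $l$. On the clock $\eta_l^+=\eta_l+g_l$, so the proximity condition at $z^+$ forces $|\nu^+/\nu-1|\le C\tau$. It follows that $|\eta_l^+/\eta_l-1|\le C\tau$ for all $l$.

For $U=\dot x_l/x_l$ and $V=\dot s_l/s_l$ we have
$$U+V=2g_l/\eta_l,\qquad(1+U)(1+V)=(\eta_l^+/\eta_l)^2 .$$
Thus $|U+V|\le C\tau$ and $|UV|\le C\tau$, so $|\dot z|\le C\sqrt\tau\,z$. In particular, every point of the segment is at least $z/2$. The preceding count now applies with $\zeta=C\sqrt\tau$ and gives (c). □

**Remark 4.1.** Parts (a) and (b) also hold for a run that reaches an exact solution after one further step of length at most $2$. By the proof above, it suffices to exclude the case in which $\chi>2^{-\ell-1}$ and $R\le8R_0$ throughout the run. If the further step is reducing, Lemma 4.5 applied to its initial parts limits its length to $\frac12$. If it is centering, then $\nu\ge3h/4$. In both cases the clock variable of value $h$ stays at least $h/2$, whereas it vanishes at a solution. So (a) also covers the exact termination in Theorem 3.1, for which the single function $\varphi_4$ suffices.

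We now combine the two theorems. Let $N^*(n,\kappa,\ell)$ be the least $N$ such that every $P_*(\kappa)$-LCP of size $n$ has a run of length at most $N$, with some $\varphi\in\Phi(2,8,8)$, that ends with $x^Ts\le4^{-\ell-2}n$.

**Corollary 4.1.** *There is an absolute constant $C$ such that, for all sufficiently large $n$, all $0\le\kappa\le n$ and all integers $\ell\ge1$,*
$$\frac1C\min\Big\{\sqrt K\,\ell,\frac K{\log K}\Big\}\le N^*(n,\kappa,\ell)\le C(1+\kappa)\min\{\sqrt n\,\ell,\ K\log K\}.$$
*In particular, for fixed $\kappa$ the order of $N^*$ is $\min\{\sqrt n\,\ell,n\}$, up to a factor $\log n$ in each direction.*

*Proof.* The upper bounds follow from [6, Theorem 3.1], started at $z(\mathbf e)$, and from our Theorem 3.1 with $T=4^{\ell+2}$. For $\ell\le\ell_0:=\lfloor\gamma n/\log K\rfloor$, the lower bound is Theorem 4.1(a). For larger $\ell$ we use the problem built for $\ell_0$. Since $\kappa\le n$, we have $\sqrt K\,\ell_0\ge K/(C\log K)$. □

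Taking $\kappa=0$ and $\ell=\ell_0$ in Theorem 4.1(b) separates $\varphi_T$ from the functions of Example 2.1.

**Corollary 4.2.** *For every sufficiently large $n$ there are a monotone LCP and an accuracy with the following property. Every run with a tame $\varphi\in\Phi(2,8,8)$ needs $\Omega(n^{3/2}/\log n)$ iterations. Algorithm 2.1, with suitable $T$ and $z^0$, needs $\mathcal O(n\log n)$.*

Finally, we insert the proximity parameter of [6] into Theorem 4.1(c).

**Corollary 4.3.** *Assume (4.1) and let $\epsilon=4^{-\ell-2}n$. Every run on (4.2) with $\varphi\in\Phi(c_1,c_2,c_3)$ that takes full steps and maintains $\delta\le1/(2c_2(2+\kappa))$ needs $\Omega((1+\kappa)\sqrt n\log(n/\epsilon))$ iterations to reach $x^Ts\le\epsilon$. In this range, no choice of $\varphi$ or of the updates of $\mu$ improves the order of [6, Theorem 3.1] within that neighbourhood.*

## 5. Conclusions

For fixed $\kappa$, we determined up to logarithmic factors the worst-case length of the best run in the class of Illés, Rigó and Török. The members of the class differ in what they can achieve. Tame functions pay a factor $\sqrt K$ for each constant reduction of the gap throughout the range (4.1). A function with one inflection point can avoid all dependence on the accuracy, provided that damped steps and a suitable starting point are used.

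Three questions remain open. For monotone LCPs, the best accuracy-independent bound lies between $n/\log n$ and $n\log n$. For growing $\kappa\le n$, our two accuracy-independent bounds differ by a further factor $1+\kappa$. Finally, the function $t^2+\sqrt t$ from [6] is not tame, and we do not know whether Theorem 4.1(b) holds for its damped runs.
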